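# Total Deadlock in Parameterized-Chain Networks of One-Place Cells: A Trichotomy by Topology

Claude

*Autonomous unpublished manuscript*

**Abstract**

Railway routes, conveyors and pipelines are lines of identical cells, each holding one item at a time. *Parameterized-Chain Networks* (PCN) model systems assembled from such segments when their lengths are unknown. Zibaeenejad and Thistle restricted PCN by six assumptions, built around weak invariant simulation, and proposed a condition for total deadlock that leaves a gap between necessity and sufficiency. We determine the cost of closing this gap for PCN that satisfy all six assumptions and whose segments consist of one-place cells. Fix any topology with at least one segment, and call a node a *branch node* if some circuit avoids it. Deciding whether some instance has a total deadlock takes polynomial time if every branch node is a segment. It is undecidable if some but not all branch nodes are segments. It is decidable and hyper-Ackermann-complete if none is. In the last case, no multiply recursive function bounds the size of the smallest deadlocking instance, even with five nodes and one segment of plain buffers.

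## I. Introduction

A parameterized network stands for infinitely many finite systems, one for each choice of the number of its subprocesses. A line of finite-state subprocesses can act as the tape of a Turing machine, so questions about all instances are usually undecidable [4]. Positive results therefore restrict either the topology or the way in which neighbors interact.

In the control literature, weak invariant simulation has been used to define a class of rings with decidable deadlock-freedom [2]. Zibaeenejad and Thistle extended the approach to branching topologies, called Parameterized-Chain Networks (PCN) [1], and Moodi implemented it [3]. Under six assumptions, [1] presents certain subgraphs of a finite *dependency graph* as a necessary condition for total deadlock and a sufficient condition for partial deadlock. The remaining case is that of a circular wait outside of which some subprocess may stay active [1, Remark 4]. It is natural to ask whether a finer graph, or a search of instances up to a moderate size, could settle this case.

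In this paper we answer the question on every PCN topology, for networks that satisfy all six assumptions and are built from *one-place cells*. Such a cell interacts with its two neighbors alternately, as do the track spaces in the traffic example of [1]. The distinguished subprocesses are subject only to the six assumptions. If there is at least one segment, the complexity depends only on the *branch nodes*, those avoided by some circuit.

| Branch nodes | Total deadlock in some instance |
|---|---|
| all distinguished | decidable, $\mathbf F_{\omega^\omega}$-complete |
| of both kinds | undecidable |
| all parameterized | polynomial time |

The first row is the main result. An exact test exists there, but neither its running time nor the lengths that have to be searched can be bounded by a primitive recursive, or even a multiply recursive, function. The topology of the traffic example belongs to the second row. We also show that the first row becomes undecidable if arbitrary cells are admitted.

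The proofs relate the assumptions of [1] to lossy channel systems. The input subprocess must always be able to serve its successor, and this lets it discard messages. An output subprocess may act as a lock, and this gives the network a reliable memory. We rely on the backward algorithm of Abdulla and Jonsson [6] and on the known complexity of lossy channels [7]–[10]. Classifications by topology are known for networks of lossy and perfect channels [11], and fast-growing bounds for rendezvous systems on trees of bounded depth [12]. Those models are not subject to the assumptions of [1]. From [1] we take the model and the idea behind Lemmas 2 and 3, but none of its theorems.

Section II fixes notation. Section III describes the model and the network behind our main lower bound. Section IV sets up the decision procedure, Section V states and proves the theorems, and Section VI concludes. The lemmas are proved in the Appendix.

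## II. Preliminaries

### A. Discrete event systems

A *subprocess* is a finite, possibly nondeterministic generator $G=(X,\Sigma,\xi,x^0)$. In a synchronous product $G\|H$, an event of both alphabets is executed jointly, and any other event by its owner alone. An event that belongs to only one subprocess of a network is *local*. A *total deadlock* is a reachable state of the whole network in which no event is enabled. The notation $x\xrightarrow{\alpha\,\beta\cdots}y$ denotes a path through fresh intermediate states.

### B. Weak invariant simulation

**Definition 1.** [1], [2] A relation $\mathcal V$ between the states of $G$ and those of $H$ is a *weak invariant simulation* of $H$ by $G$ w.r.t. an alphabet $\hat\Sigma$ if every $(x,y)\in\mathcal V$ has two properties.

- For each path of $H$ from $y$, some path of $G$ from $x$ has the same projection onto $\hat\Sigma$.
- Any two paths from $x$ and $y$ with the same projection onto $\hat\Sigma$ end in a pair of $\mathcal V$.

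### C. Channel machines

A *channel machine* has a finite state set $Q$ containing $q_{in}$ and $q_{fin}$, an alphabet $\Delta$, and one FIFO channel, initially empty. Each *rule* goes from one state to another and either writes or reads one letter. In a *lossy* run, letters may vanish from the channel at any time. In a *perfect* run they may not. We may assume that every state is accessible from $q_{in}$ in the graph of the rules.

The hyper-Ackermannian class $\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(r(n))$, where $F_{\omega^\omega}$ is the fast-growing function of that index and $r$ is multiply recursive. Applying a primitive recursive function to the time bound does not change the class [10]. Write $u\sqsubseteq v$ if $u$ is a scattered subword of $v$. We use three facts.

**(F1)** Whether a perfect run reaches $q_{fin}$ is undecidable [5].

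**(F2)** Whether a lossy run reaches $q_{fin}$ is $\mathbf F_{\omega^\omega}$-hard, and is not decidable in multiply recursive time [7], [9], [10].

**(F3)** Let $(q_j,v_j)$ be a sequence in $Q\times\Delta^*$ with $|v_j|\le j$. Suppose that no $i<j$ have $q_i=q_j$ and $v_i\sqsubseteq v_j$. Then the sequence has length at most $F_{\omega^\omega}(r(|Q|+|\Delta|))$, for a fixed multiply recursive $r$ [8], [10].

## III. The network model

### A. Parameterized-chain networks

Following [1], a *topology* is a finite, strongly connected directed graph with *distinguished* and *parameterized* nodes. Parameterized nodes have in-degree and out-degree one. Exactly one node, the *input node* $I$, has in-degree above one, and its out-degree is one. Nodes of out-degree above one are *output nodes*. None of them is adjacent to $I$.

Deleting the arcs into $I$ leaves a tree rooted at $I$. Let $O$ be the output node nearest to the root. The nodes strictly between $I$ and $O$ form the *trunk*. The proper descendants of $O$ are the *branch nodes*. They are exactly the nodes that some circuit avoids.

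A *PCN* assigns a subprocess to each distinguished node and a template to each parameterized node. An *instance* replaces the $i$th parameterized node by a *segment* of $M_i\ge3$ copies of its template, called *cells*. The lengths $M_i$ are chosen independently.

Each arc $(G,H)$ of an instance is a *link*, and the events shared by $G$ and $H$ are its *messages*. No other events are shared. As in the example of [1], every link has at least one message, and every message labels a transition at both ends. All links incident to the cells of a segment carry copies of one alphabet.

We say that $H$ *sends* a message $a$ of the link $(G,H)$, written $!a$, and that $G$ *receives* it, written $?a$. Messages thus travel against the arcs: from $I$ through a branch to $O$, and from $O$ through the trunk to $I$.

### B. Assumptions on a PCN

Every PCN in this paper satisfies the assumptions of [1], which we restate with the same numbers.

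1. The transition graph of every subprocess is strongly connected.
2. Every message $a$ of a link is received in exactly one state, its *companion state* $\chi(a)$.
3. For every link $(G,H)$, the initial pair lies in a weak invariant simulation of $H$ by $G$ w.r.t. the messages of the link.
4. No state of $I$ enables both a send and a receive.
5. If $H$ is the successor of $I$, all reachable states of $I\|H$ lie in a weak invariant simulation of $H$ by $I$ w.r.t. all shared events of $I$.
6. For every link $(G,H)$ with $G$ an output subprocess, the initial pair lies in a weak invariant simulation of $H$ by $G$ w.r.t. all receives of $G$.

**Definition 2.** A state $x$ *leads to* $x'$ if some path from $x$ to $x'$ contains no receive. A subprocess is *receptive* if each of its states leads to each of its companion states. A state is *idle* if it enables only receives. A message $a$ of a link is a *next send* at a state of its sender if some path from that state, free of messages of this link, ends in a state enabling $!a$.

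By (1), every state has a next send on each link on which its subprocess sends.

### C. One-place cells

**Definition 3.** A template is a *one-place cell* if its states can be divided into *loaded* and *unloaded* ones as follows. Every receive goes from an unloaded to a loaded state, every send goes from a loaded to an unloaded state, and local events preserve the division.

The initial state may be of either kind. A track space of [1] is a one-place cell that is initially loaded: a vacant space holds a request for a car. The simplest one-place cell is the *relay*. It has an initial state $h$ and a cycle $h\xrightarrow{?a}[a]\xrightarrow{!a}h$ for each message $a$.

### D. An illustrative example: a locked loop

All our constructions use the following conventions.

- We choose two paths from $O$ to $I$ that leave $O$ by different arcs. Their interior nodes form the *gate path* and the *record path*. Subscripts $g$ and $r$ indicate which of the two an event of $I$ or $O$ belongs to.
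- Nodes that are not described are relays.
- Branch nodes on neither path are relays with the single message $\mathsf{nil}$, accepted from every successor. Where $\mathsf{nil}$ arrives from such a node at $O$ or at one of the two paths, it is absorbed by a self-loop. This loop is at state $o$ in $O$, and at $h$ or $q_{in}$ elsewhere.
- The input subprocess has a state $h$ that is the source of all its receives and of nothing else. Every other state, including the intermediate ones, has a local transition $\mathsf{drop}$ to $h$. It also has a state $e$ with a self-loop for each message of each link on which it sends.

The last convention makes $I$ receptive and gives (4). It also gives (5), with the relation consisting of all pairs.

Now let all branch nodes be distinguished, and let a channel machine be given. We define a PCN $\mathcal N$, in which $d$ ranges over $\Delta$.

The *gate* is the node of the gate path next to $O$. It starts in $g$ and has transitions
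$$g\xrightarrow{!\mathsf{lock}}h,\qquad h\xrightarrow{?d\;!d}h,\qquad h\xrightarrow{?\mathsf{free}\;!\mathsf{free}}g .$$
The subprocess $O$ starts in $o$ and has transitions
$$o\xrightarrow{?_r\mathsf{err}}o,\qquad o\xrightarrow{?_g\mathsf{lock}\;!\mathsf{lock}}h,\qquad h\xrightarrow{?_gd\;!d}h,\qquad h\xrightarrow{?_g\mathsf{free}\;!\mathsf{free}}o .$$
The *checker* is the node of the record path next to $O$. It has states $Q\cup\{z\}$ and starts in $q_{in}$. It has a transition $q\xrightarrow{?t}q'$ for each rule $t$ from $q$ to $q'$, and
$$q_{in}\xrightarrow{?\mathsf{init}}q_{in},\qquad q_{fin}\xrightarrow{?\mathsf{end}}z\xrightarrow{!\mathsf{err}}q_{in}.$$
In addition, a cycle of $!\mathsf{err}$ transitions runs through $Q$, and every state of $Q$ has a local self-loop.

The input subprocess starts in $h$ and has transitions
$$h\xrightarrow{?\mathsf{lock}\;!_r\mathsf{init}}u,\qquad h\xrightarrow{?d}[d],\qquad u\xrightarrow{!_r\mathsf{end}}h,\qquad h\xrightarrow{?\mathsf{free}}e .$$
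It also has $[d]\xrightarrow{!_rt}u$ for each rule $t$ that reads $d$, and $u\xrightarrow{!_rt\;!_gd}u$ for each rule $t$ that writes $d$.

The channel contents circulate through the gate path and the trunk. The input subprocess guesses rules, and the checker verifies that they form a path. Assumption (3) obliges the checker to be able to change its state so as to accept any rule. It can do so only by sending $\mathsf{err}$, which $O$ refuses once it is locked.

## IV. The deadlock analysis

### A. Terminal states

The *crown* of an instance is the product of $O$ and the branch subprocesses. Let $G_1=I$, and let $G_2,\dots,G_m$ be the trunk subprocesses, listed from $I$ toward $O$.

**Definition 4.** A state of the crown is *terminal* if the following hold.

(i) It enables no event of the crown except receives from $I$.

(ii) There are messages $a_1,\dots,a_m$, with $a_j$ received by $G_j$, such that $a_m$ is a next send of $O$, each $a_{j-1}$ is a next send of $G_j$ at $\chi(a_j)$, and every $\chi(a_j)$ is idle.

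By Lemma 3, an instance has a total deadlock exactly when its crown can reach a terminal state.

### B. Segments as queues

For a one-place cell, let $b\in f(a)$ mean that some path consists of $?a$, local events, and $!b$. By (1), $f(a)$ is nonempty. If the initial state is loaded, let $B$ be the set of its next sends.

The *queue model* of an instance replaces each segment of length $M$ by a FIFO queue of capacity $M$. When it is not full, the queue accepts any message $a$ and stores any letter of $f^M(a)$. It offers its oldest letter to the next receiver. If the template is initially unloaded, the queue starts empty. Otherwise it starts with any word $w_1\cdots w_M$, oldest letter first, in which $w_j\in f^{j-1}(B)$.

A *configuration* consists of the states of the distinguished subprocesses and the contents of the queues. Lemma 4 shows that the queue model is exact.

### C. Pivots

For the rest of this section all segments lie on the trunk and consist of one-place cells. Number them $S_1,S_2,\dots$ from $I$ toward $O$.

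We would like to treat the trunk as an unbounded lossy channel. At the start of a run this is wrong: an initially loaded segment has no free place, however long it is. Making room may destroy messages that are needed later. We therefore isolate an initial phase of each run.

Let $f_i$ be the relation $f$ of $S_i$. Let $\eta_i$ relate an idle state $x$ of its template to an idle state $x'$ when $x'=\chi(a)$ for a next send $a$ at $x$. Choose $n,p\ge1$ such that
$$f_i^{\,j+p}=f_i^{\,j}\quad\text{and}\quad\eta_i^{\,j+p}=\eta_i^{\,j}\qquad\text{for all }i\text{ and all }j\ge n .$$
Let $s$ be the product of the numbers of states of the distinguished trunk subprocesses. Let $N_0$ be one more than the number of these subprocesses, and put
$$N_i=n+1+N_{i-1}\,s\,p .$$

A *class* consists of all instances that have $M_i\ge N_i$ for every $i$ and prescribed residues $M_i \bmod p$. Condition (ii) involves $M_i$ only through $\eta_i^{M_i-1}$. Hence the terminal states, like the relations $f_i^{M_i}$, are constant on a class.

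**Definition 5.** Consider a run of the queue model of an instance in a class. If some template is initially unloaded, the *opening phase* of the run is empty. Otherwise it lasts until, for the first time, some $S_i$ has emitted $N_i$ letters. The configuration in which an opening phase ends is a *pivot*.

Lemma 5 shows that every pivot can be reached, in a longer instance of the class, with arbitrarily many free places in one queue.

### D. The lossy system of a class

The queues and the distinguished subprocesses of the trunk are its *stages*. A *derivation* of a message $a$ offered to a stage is a finite ordered tree with root $a$, formed as follows.

- At the queue $S_i$, the root has one child, taken from $f_i^{M_i}(a)$.
- At a subprocess, we choose a path that starts with $?a$ and has no other receive. The children are the messages sent along it.

The children are then derived at the next stage toward $I$. The messages that arrive at $I$ form the *yield*.

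A derivation of a configuration derives the letters stored in each queue. It also derives, for each distinguished stage, the messages sent along some receive-free path from its present state. The yield lists the contributions of the stages nearest to $I$ first.

For a send $a$ of $O$, let $\phi(a)$ be the set of subwords of yields of $a$. Define $\Phi(x)$ likewise for a configuration $x$. These languages are obtained by regular substitutions and subword closure, so they are effectively regular. They depend on the lengths only through the class.

The *control* $K$ is the product of $I$ and the crown. It does not depend on the lengths.

**Definition 6.** The *lossy system* $\mathcal L$ of a class has states $(\kappa,v)$, where $\kappa$ is a state of $K$ and $v$ is a word of receives of $I$. A transition of $K$ from $\kappa$ to $\kappa'$ gives the steps

- $(\kappa,v)\to(\kappa',vu)$ for all $u\in\phi(a)$, if it is a send $a$ of $O$ (a *write*);
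- $(\kappa,v'av)\to(\kappa',v)$, if it is a receive $a$ of $I$ (a *read*);
- $(\kappa,v)\to(\kappa',v)$ otherwise.

Lemma 6 shows that, from a pivot onward, $\mathcal L$ correctly describes the control states reachable in the class.

## V. Main results

For a given PCN, the *deadlock problem* asks whether some instance has a total deadlock. We first treat networks with all segments on the trunk (Theorem 1), and then all topologies (Theorem 2).

**Theorem 1.** Fix a topology that has a parameterized node and whose branch nodes are all distinguished. Consider the PCN on this topology that satisfy (1)–(6) and whose templates are one-place cells.

(a) The deadlock problem belongs to $\mathbf F_{\omega^\omega}$.

(b) It is $\mathbf F_{\omega^\omega}$-hard, even if all subprocesses are deterministic and all cells are relays.

(c) Among the PCN of part (b) that have a deadlocking instance, the size of the smallest such instance is not bounded by any multiply recursive function of the size of the PCN.

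*Proof. Part (a)*: We first decide whether some instance of a given class has a total deadlock. Let $Z$ be the set of control states whose crown component is terminal. By Lemmas 3 and 4, we must decide whether $Z$ is reachable in the queue model.

The set $U$ of states of $\mathcal L$ from which $Z$ is reachable is upward closed for $\sqsubseteq$. We compute a finite basis of $U$ as in [6], starting with the states $(\kappa,\epsilon)$ for $\kappa\in Z$. For a transition from $\kappa$ to $\kappa'$, the predecessors of the upward closure of $(\kappa',v)$ are generated by

- the states $(\kappa,v_1)$ with $v=v_1v_2$ and $v_2\in\phi(a)$, for a write of $a$;
- the state $(\kappa,av)$, for a read of $a$;
- the state $(\kappa,v)$ otherwise.

We add such a state whenever it is not above one already listed. The list satisfies the hypothesis of (F3), which bounds its length. The same bound holds for the length $\ell$ of its longest word.

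By Lemma 6, $Z$ is reachable in the class if and only if one of the following holds in some instance of the class.

(A) $Z$ is reached during an opening phase.

(B) There are a basis element $(\kappa,v)$ and a pivot $x$ with control state $\kappa$ such that $v\in\Phi(x)$.

It suffices to test (A) and (B) for lengths $M_i\le N_i+(\ell+1)p$. An opening phase takes at most $N_i$ letters from $S_i$, and a witness of $v\in\Phi(x)$ uses at most $\ell$ further letters of $S_i$. If $M_i$ exceeds the bound and $S_i$ is initially loaded, its initial word therefore has $p$ consecutive unused letters beyond position $N_i$. Deleting them gives a legal initial word for the length $M_i-p$, and leaves the number of free places unchanged at every moment. An initially unloaded segment can be shortened directly. What remains is a finite search.

It remains to treat instances with $M_i<N_i$ for some $i$. For each such $i$ and $M_i$, we replace $S_i$ by $M_i$ distinguished nodes and apply the procedure recursively. The new PCN has one segment fewer, and a PCN without segments is finite. The number and sizes of all the PCN and classes considered are primitive recursive in the input. Each class costs time primitive recursive in its size and in the bound of (F3). This proves (a).

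*Part (b)*: We reduce the problem of (F2) to the deadlock problem for the network $\mathcal N$ of Section III-D. Its subprocesses are deterministic, and (1) and (2) are immediate. Every subprocess except $O$ is receptive. On the link between $O$ and the gate, give $\mathsf{lock}$ the type $0\to1$, each $d$ the type $1\to1$, and $\mathsf{free}$ the type $1\to0$. The states of $O$ of mode $0$ lead to $o$, and those of mode $1$ lead to $h$. Lemma 7 now gives (3) and (6).

Suppose that a lossy run reaches $q_{fin}$. We may postpone each loss until just before the next read that must pass the lost letter. Take a segment at least as long as the number of writes. Let $\mathsf{lock}$ travel to $I$, which sends $\mathsf{init}$ and enters $u$.

For a rule $t$ that writes $d$, let $I$ send $t$ and $d$. Deliver $t$ to the checker, and push $d$ as far along the trunk as possible. For a rule $t$ that reads $d$, let $I$ drop to $h$, and then receive and drop each lost letter. It then receives $d$ and sends $t$ to the checker.

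Finally, $I$ sends $\mathsf{end}$ and discards what remains on the trunk. The checker is now in $z$, where its only event is refused by $O$. All other subprocesses are idle. This is a total deadlock.

Conversely, suppose that some instance has a total deadlock. The message $\mathsf{free}$ is never sent, because each subprocess must receive it before it can send it. Hence $I$ never enters $e$, and $O$ receives $\mathsf{lock}$ at most once. Before that event, $O$ sends nothing and $I$ stays in $h$. After it, the checker can no longer send. So from its first receive onward, the checker changes state only by receiving.

The first message received by $I$ is $\mathsf{lock}$. If $I$ then drops without sending $\mathsf{init}$, it never receives or sends again. Thus the first message on the record path is $\mathsf{init}$, and this message occurs only once. In a total deadlock the checker is in $z$, since its other states have local self-loops. It has therefore received a word
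$$\mathsf{init}\;t_1\cdots t_k\;\mathsf{end},$$
where $t_1\cdots t_k$ is a path of rules from $q_{in}$ to $q_{fin}$.

Each reading rule in this word was sent upon receipt of a separate copy of its letter. That copy was sent by $I$ immediately after an earlier rule writing the same letter. The gate path, $O$ and the trunk preserve order. The reads are thus matched, in order, with distinct earlier writes. Losing the unmatched letters gives a lossy run to $q_{fin}$.

*Part (c)*: With such a bound, a search of all instances of $\mathcal N$ up to that size would decide the problem of (F2) in multiply recursive time. □

**Remark 1.** The smallest topology covered by Theorem 1 has five nodes: $I$, one segment, $O$, the gate and the checker. In every instance of $\mathcal N$ on this topology, the circuit through the gate can reach the circular wait in which all its subprocesses are in $h$. Detecting that circular wait says nothing about total deadlock. The difficulty lies in deciding whether the checker can stop as well, which is the case left open in [1, Remark 4].

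The next theorem completes the classification.

**Theorem 2.** Fix a topology with at least one parameterized node. For PCN on this topology that satisfy (1)–(6) and whose templates are one-place cells, the deadlock problem is

(a) $\mathbf F_{\omega^\omega}$-complete if all branch nodes are distinguished;

(b) undecidable if there are branch nodes of both kinds;

(c) decidable in polynomial time if all branch nodes are parameterized.

*Proof.* Part (a) is Theorem 1.

*Part (b)*: At least two subtrees hang from $O$, and both kinds of node occur in them. We can therefore choose a gate path containing a distinguished node and a record path containing a segment. The gate is now the distinguished node of the gate path nearest to $O$.

We reduce from (F1). The record path serves as a perfect channel, and $O$ compares its oldest letter with a guess made by $I$. To correct a wrong guess, $O$ would have to send on the trunk, which will be kept full.

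Let $c$ be the number of segments on the gate path and the trunk together. When all of these have length three, let $\lambda$ and $\tau$ be the numbers of subprocesses on the gate path and on the trunk. The alphabets are as follows.

- The trunk carries $\Gamma=\{\mathsf{go}_0,\dots,\mathsf{go}_{3c+1},\mathsf{err},\mathsf{nil}\}$.
- The gate path carries $\Gamma'=\Gamma\cup\Delta\cup\{\mathsf{skip}\}$. Between the gate and $O$ it also carries $\mathsf{lock}$ and $\mathsf{free}$.
- The record path carries $\Delta\cup\{\mathsf{end}\}$.

We modify the relays in three ways, each of which preserves Definition 3.

- A cell of the gate path or the trunk forwards $\mathsf{go}_j$ as $\mathsf{go}_{\min(j+1,\,3c+1)}$. It forwards $\mathsf{nil}$ as either $\mathsf{nil}$ or $\mathsf{go}_0$, so that every message labels a send.
- A cell between the gate and $O$ handles the two extra messages by one cycle $h\xrightarrow{?\mathsf{lock}\;!\mathsf{lock}\;?\mathsf{free}\;!\mathsf{free}}h$.
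- The node of the record path next to $O$ has a local self-loop at every state except $[\mathsf{end}]$.

The gate starts in $g$ and has transitions
$$g\xrightarrow{!\mathsf{lock}}h,\qquad h\xrightarrow{?a\;!\mathsf{free}\;!a}g\quad(a\in\Gamma').$$
The subprocess $O$ starts in $o$ and has transitions
$$o\xrightarrow{?_g\mathsf{lock}}o'\xrightarrow{?_g\mathsf{free}}o,\qquad o\xrightarrow{?_ga\;!a}o\quad(a\in\Gamma),\qquad o\xrightarrow{?_gd}r_d\xrightarrow{?_rd}o\quad(d\in\Delta).$$
It has self-loops $?_g\mathsf{skip}$ and $?_r\mathsf{end}$ at $o$. It also has a cycle of $!\mathsf{err}$ transitions, called *corrections*, through $o$ and all the $r_d$.

The input subprocess contains the states of $Q$ and starts in a state $\iota$. It has transitions
$$\iota\xrightarrow{!_g\mathsf{go}_0}h,\qquad h\xrightarrow{?\mathsf{go}_{3c}\;(!_g\mathsf{err})^\tau}q_{in},$$
self-loops at $h$ for its other receives, and local transitions $q_{fin}\to e\to\iota$. A rule from $q$ to $q'$ becomes
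$$q\xrightarrow{!_rd}q'\ \text{ if it writes }d,\qquad q\xrightarrow{!_gd\;(!_g\mathsf{skip})^{\lambda+1}}q'\ \text{ if it reads }d .$$

Assumptions (1) and (2) are immediate. All subprocesses are receptive except $O$ and the cells between the gate and $O$. On the links between the gate and $O$, give $\mathsf{lock}$ the type $0\to1$, $\mathsf{free}$ the type $1\to0$, and all other messages the type $0\to0$. In $O$, only $o'$ has mode $1$. Lemma 7 gives (3) and (6).

Suppose that a perfect run reaches $q_{fin}$. Give the $c$ segments length three, and make the record path long enough to hold every written letter. The message $\mathsf{go}_0$ returns to $I$ as $\mathsf{go}_{3c}$. The $\tau$ messages $\mathsf{err}$ then fill the trunk, and $I$ follows the run to $e$ while $O$ matches each guess.

From $e$, let $I$ send on the gate path the letters that remain on the record path, so that $O$ removes them. Let $O$ receive the last $\mathsf{lock}$ and stay in $o'$. Then $I$ fills the record path with $\mathsf{end}$, drops to $h$ and empties the trunk. The record path is blocked and every other subprocess is idle. This is a total deadlock.

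Conversely, a total deadlock requires a message $\mathsf{end}$, so $I$ must have entered $e$. Consider the run up to the first such entry. It contains no $\mathsf{nil}$ and only one $\mathsf{go}$ message. This message returned as $\mathsf{go}_{3c}$, so all $c$ segments have length three. After receiving it, $I$ went to $e$ without another receive. Since the trunk holds only $\tau$ messages, $O$ made at most $\tau$ sends after forwarding $\mathsf{go}$.

Consider the moment at which $I$ completes a rule reading $d$. The gate path holds at most $\lambda$ of the messages of $I$. So $O$ has received this $d$ and a subsequent $\mathsf{skip}$, and has therefore entered and left $r_d$. Before that, $O$ forwarded the $\tau$ messages $\mathsf{err}$. These account for all its sends after $\mathsf{go}$, so it makes no correction in this part of the run.

It follows that $O$ takes exactly one letter from the record path for each reading rule. It does so before the rule is completed, and the letter is the one guessed. The rules followed by $I$ thus form a perfect run to $q_{fin}$.

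*Part (c)*: By Lemma 8, every subprocess of the crown is receptive. An idle state of a receptive subprocess leads only to itself. It is therefore the companion state of all its receives, and in particular it is unique.

In a terminal state, $O$ is idle by (i). It accepts every message, so by (i) its successors are idle too, and so on along the branches. The only candidate is thus the state $c^*$ in which all crown subprocesses are idle. If $c^*$ exists, it satisfies (i). It is also reachable in every instance: apply Lemma 2(a) to the crown subprocesses in order of decreasing depth in the tree.

By Lemma 3, it remains to decide whether (ii) holds at $c^*$ for some lengths of the trunk segments. This is a path search among the idle states of $I$ and the trunk nodes, with the cells of each segment counted up to three. It takes polynomial time. □

Finally, we show that Theorem 1(a) needs a restriction on the cells. The proof adapts the classical simulation of a tape by a line of subprocesses [4] so that (1)–(6) hold.

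**Theorem 3.** On every topology of Theorem 1, the deadlock problem is undecidable for PCN that satisfy (1)–(6) and have arbitrary templates.

*Proof.* Take a deterministic Turing machine with a one-way infinite tape, started in state $q_0$ on the first square of a blank tape. It is undecidable whether the machine ever moves off the left end. We may assume that it has a left-moving rule, and that it writes the blank $\square$ if it moves off the end.

Every trunk subprocess represents one square, the first square being next to $O$. Its states include an initial state $z$, a state $c$, the tape symbols $\sigma$, and the pairs $(q,\sigma)$. It has transitions
$$z\xrightarrow{?\mathsf{open}\;!\mathsf{open}}\square\xrightarrow{?\mathsf{close}\;!\mathsf{close}}z,\qquad \sigma\xrightarrow{?\mathsf R_{q,\sigma}}(q,\sigma).$$
A rule $(q,\sigma)\mapsto(q',\sigma')$ adds, for all symbols $\rho$,

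- $(q,\sigma)\xrightarrow{!\mathsf R_{q',\rho}}\sigma'$, if it moves right;
- $(q,\sigma)\xrightarrow{?\mathsf L_{q,\sigma}}\sigma'$ and $\rho\xrightarrow{!\mathsf L_{q,\sigma}}(q',\rho)$, if it moves left.

A cycle of $!\mathsf{err}$ transitions runs through the symbols, the pairs and $c$. At $c$ there are self-loops for $?\mathsf{err}$ and for all sends $!\mathsf R_{q,\sigma}$.

The gate is that of Section III-D with $\Delta=\{\mathsf{go}\}$, and $\lambda$ is the number of nodes of the gate path. The record path carries only $\mathsf{end}$, and its relay next to $O$ has a local self-loop at $h$. The subprocess $O$ starts in $o$ and has transitions
$$o\xrightarrow{?_r\mathsf{end}}o,\qquad o\xrightarrow{?_g\mathsf{lock}}h\xrightarrow{?_g\mathsf{free}}o,\qquad h\xrightarrow{?_g\mathsf{go}\;!\mathsf{open}\;!\mathsf R_{q_0,\square}}u\xrightarrow{!\mathsf L_{q,\sigma}}u'\xrightarrow{!\mathsf{close}}h$$
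for all messages $\mathsf L_{q,\sigma}$. At $u'$ it has self-loops for $!\mathsf{err}$ and all $!\mathsf R_{q,\sigma}$. The input subprocess starts in $\iota$. It has transitions $\iota\xrightarrow{(!_g\mathsf{go})^{\lambda+2}}e$ and $h\xrightarrow{?\mathsf{open}}\iota$, and self-loops at $h$ for its other receives.

Assumptions (1) and (2) are immediate. Type the gate link as in Theorem 1(b). On the links whose receiver is on the trunk, give $\mathsf{open}$ the type $0\to1$, $\mathsf{close}$ the type $1\to0$, and all other messages the type $1\to1$. Lemma 7 gives (3) and (6).

A total deadlock requires $I$ to enter $e$. Just before its first entry, $I$ sends $\lambda+2$ messages without receiving any. In this interval $O$ receives at least two of them, so it completes a round from $!\mathsf{open}$ to $!\mathsf{close}$. The $\mathsf{open}$ of this round stays on the trunk, and each subprocess that forwards it enters $\square$.

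None of these subprocesses can then send $\mathsf{err}$ during the interval. The first such send would need a receiver in $c$. But that receiver either holds $\mathsf{open}$, or has forwarded it and has not sent $\mathsf{err}$ since. These subprocesses therefore simulate the machine exactly, and the transition of $O$ from $u$ to $u'$ is a move off the left end.

Conversely, suppose the machine moves off the left end. Take a trunk longer than the tape it uses. The first round can be completed without a receive by $I$, so $I$ can reach $e$. Let it fill the record path with $\mathsf{end}$. By Lemma 2(a), $O$ can complete a round for each remaining $\mathsf{go}$. The crown is then terminal, with every $a_j$ equal to $\mathsf{open}$. Lemma 3 gives a total deadlock. □

## VI. Conclusion

We classified the total deadlock problem, topology by topology, for PCN of one-place cells under the six assumptions of [1]. An efficient exact test for all instances exists when every branch node is parameterized. When every branch node is distinguished, the trunk becomes a lossy channel after an opening phase, and the problem is hyper-Ackermann-complete. When both kinds of branch node occur, no exact test exists.

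The lower bounds use subprocesses that can stay active outside a circular wait, so they do not concern applications in which such activity is excluded. One case between Theorems 1 and 3 remains open: trunk cells that may send several messages, but boundedly many, for each one received.

## Appendix

This section contains the intermediate results used in Section V. The first lemma extracts what we need from (2), (3), (5) and (6).

**Lemma 1.** Let $(G,H)$ be a link. Let $(x,y)$ be reached in $G\|H$ by a run in which $G$ receives only from $H$, and let $a$ be a next send on this link at $y$. Then $x$ leads to $\chi(a)$. If $G=I$, it does so by local events.

*Proof.* Take the relation of (6) if $G$ is an output subprocess, and that of (3) otherwise. In both cases the observed events are all the receives of $G$. By invariance, $(x,y)$ lies in the relation. Some path of $H$ from $y$ has projection $a$, so the same holds for a path of $G$ from $x$. The part of that path before $a$ is receive-free and ends in $\chi(a)$. For $G=I$, use the relation of (5), which observes the sends as well. □

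The next lemma says that a subprocess can always dispose of its sends. It follows the argument of [1, Lemma 1 and Proposition 6].

**Lemma 2.** Let $G_1=I,G_2,\dots,G_m$ be a path in the tree of an instance, where each of $G_2,\dots,G_{m-1}$ is on the trunk or receptive. From any reachable state, the following can be done by runs involving only $G_1,\dots,G_m$.

(a) If $m\ge2$ and the state of $G_m$ leads to $x$, then $G_m$ can be brought to $x$.

(b) Suppose that $G_2,\dots,G_m$ are on the trunk. Let $a_m$ be a next send of the successor of $G_m$, and let $a_{j-1}$ be a next send of $G_j$ at $\chi(a_j)$ for $1<j\le m$. Then $G_1,\dots,G_m$ can be brought to $\chi(a_1),\dots,\chi(a_m)$.

*Proof.* (a) Follow a receive-free path of $G_m$ to $x$. When its next event is $!a$, the state of $G_{m-1}$ leads to $\chi(a)$, by Lemma 1 or by receptiveness. If $m=2$, then $I$ gets there by local events. Otherwise use induction on $m$.

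(b) For $j=m,\dots,1$ in turn, bring $G_j$ to $\chi(a_j)$ by Lemma 1 and part (a). No step disturbs a subprocess of larger index. □

We can now characterize total deadlock, for arbitrary templates.

**Lemma 3.** An instance has a total deadlock if and only if it has a reachable state whose crown component is terminal.

*Proof.* Given such a state, Lemma 2(b) makes $I$ and the trunk idle without changing the crown. By (i), no event is then enabled.

Conversely, consider a total deadlock. Since $I$ enables no local event, Lemma 1 shows that its state is $\chi(a)$ for every next send $a$ of $G_2$. By (4), this state is idle. Then $G_2$ enables no send, because any such send could occur. It enables no local event either, so it is idle.

By Lemma 1, the state of $G_2$ is $\chi(a)$ for every next send $a$ of $G_3$. Continuing along the trunk gives (ii), and shows that $O$ enables no send. Hence (i) holds too. □

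The following lemma justifies the queue model.

**Lemma 4.** An instance with one-place cells and its queue model have the same runs, as seen by the distinguished subprocesses. Lemmas 1 and 2 hold for $I$ and the distinguished trunk subprocesses of the queue model, with the oldest letter of a queue counted as its next send.

*Proof.* A segment holds at most $M$ messages and preserves their order. Given a run of the instance, store for each message the letter with which it leaves the segment. If it never leaves, continue from its last label by arbitrary choices in $f$, or in $B$ and $f$ for an initial message that never moves. This gives a run of the queue model.

Conversely, choose for each stored letter a sequence of cell paths that produces it. Let the cells follow these paths, advancing every message as far as possible. When an unloaded cell is offered $a$, its state leads to $\chi(a)$ by Lemma 1. The path consists of local events, because the cell is unloaded. So the transfer is possible.

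The messages therefore stay packed at the outlet of the segment. The inlet cell is unloaded whenever the queue is not full, and the outlet cell enables the send of the oldest letter. Both claims follow. □

The next lemma is the central step of the upper bound. It shows that by the end of the opening phase, room can be made without losing anything.

**Lemma 5.** Let $x$ be a pivot of a class. There is an index $i$ such that, for every $\beta$, the configuration $x$ is reachable in an instance of the class in which $S_i$ has more than $\beta$ free places at $x$.

*Proof.* If some template is initially unloaded, $x$ is initial, and we lengthen that segment by a multiple of $p$.

Otherwise let $S_i$ be the queue that has just emitted its $N_i$th letter, and let $w_1w_2\cdots$ be its initial word. Call a letter *admissible at position* $j$ if it lies in $f_i^{\,j-1}(B)$, where $B$ belongs to the template of $S_i$. For $j>n$ this depends only on $j\bmod p$.

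Consider a moment of the opening phase at which $S_i$ has emitted $j>n$ letters. A *loop* at this moment is a run of some distinguished subprocesses that returns them to their present states. It must interact with nothing else, except that it takes from $S_i$ a word admissible at positions $j+1,\dots,j+\ell$, where $\ell$ is a positive multiple of $p$.

It suffices to find a loop. We can then insert $k$ copies of its word after $w_j$ and execute it $k$ times at that moment. The rest of the run is unaffected, and $x$ is reached with $k\ell$ more free places.

Call the moments just after the emissions of $w_{n+1},\dots,w_{N_i}$ *samples*. There are $N_{i-1}sp+1$ of them.

*Case $i>1$.* The queue $S_{i-1}$ starts full and emits fewer than $N_{i-1}$ letters in the opening phase. So it also accepts fewer than $N_{i-1}$. Two samples therefore agree in the number of letters accepted by $S_{i-1}$, in the states of the distinguished trunk subprocesses, and in $j\bmod p$. Between them nothing enters $S_{i-1}$. The events of the subprocesses between the two queues form a loop.

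*Case $i=1$.* Let $G_1=I,G_2,\dots,G_J$ be the subprocesses that precede $S_1$ in the tree, so that $J\le N_0$. *Mark* $G_J$ when it receives $w_{n+1}$. Mark $G_{m-1}$ when it first receives a message from the marked $G_m$. The marked subprocesses always form a final part of the list.

Suppose that $I$ is not marked during the opening phase. Two samples agree in the number of marked subprocesses, in their states, and in $j\bmod p$. Between them the marked subprocess of least index sends nothing. The events of the marked subprocesses form a loop.

Suppose instead that $I$ is marked, and consider the moment just after this happens. Let $y$ be the tuple of states of $G_1,\dots,G_J$, and let $a_m$ be the message that marked $G_m$. The first message sent by $G_m$ after receiving $a_m$ was $a_{m-1}$. Hence $a_{m-1}$ is a next send at $\chi(a_m)$.

Keep, for each $G_m$, its events from the marking receive up to the present moment. An event shared by two of these subprocesses is kept for both or for neither. The kept events thus form a run $\rho$ from
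$$z=(\chi(a_1),\dots,\chi(a_J))$$
to $y$. It takes $w_{n+1}\cdots w_j$ from $S_1$, and its only event of $I$ is the receive of $a_1$.

Now continue from $y$, in a sufficiently long instance of the class whose initial word supplies the following letters. First supply admissible letters until the number emitted is congruent to $n$ modulo $p$. By Lemmas 1 and 2(a), $G_J$ can receive each of them without involving the crown. The next letters may then be $w_{n+1}\cdots w_j$, the first of which is $a_J$. Lemma 2(b) brings the subprocesses to $z$, and $\rho$ brings them back to $y$. The number of letters taken is a positive multiple of $p$, so this is a loop. □

Once there is room, the trunk behaves as a lossy channel.

**Lemma 6.** Let $x$ be a pivot of a class, with control state $\kappa$.

(a) Every control state reachable from $x$ is reachable in $\mathcal L$ from $(\kappa,v)$ for some $v\in\Phi(x)$.

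(b) Every control state reachable in $\mathcal L$ from $(\kappa,v)$ with $v\in\Phi(x)$ is reachable in some instance of the class.

*Proof.* (a) Regard each message sent by a distinguished stage as a child of the last message that it received. If it has received none since $x$, attribute the message to $x$. A letter emitted by a queue is a child of the message for which it was stored, or is attributed to $x$. These partial derivations can be completed.

The input subprocess receives first the descendants of $x$, and then those of the successive writes, in order. Let $v$ consist of the descendants of $x$ that it receives. At each write, append the descendants of that write that it receives. This gives a run of $\mathcal L$.

(b) Fix a run of $\mathcal L$. Choose a derivation of $x$ whose yield contains $v$. For each write, choose a derivation whose yield contains the appended word. *Flag* the letters of these yields that the run reads. Also fix a default derivation for every message offered to a stage.

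The stages operate as follows. A queue stores the letter prescribed by the derivation. A distinguished stage first follows the path chosen for its state in $x$. Whenever it has finished a path and is offered a message $a$, it follows a shortest receive-free path to $\chi(a)$, which exists by Lemma 1. Messages sent on the way get their default derivations. It then follows the path prescribed for $a$.

By induction from $O$ toward $I$, the number of steps of all stages has a bound $\beta$ that does not depend on the capacities. By Lemma 5, choose an instance in which $x$ is reachable with more than $\beta$ free places in some $S_i$. This queue never becomes full. We now follow the run of $\mathcal L$, in which only writes and reads need attention.

For a write, offer its message to the trunk and let the stages advance. A stage that cannot proceed although it is offered a message is either a full queue or a subprocess waiting to send. In both cases it offers a message to the next stage. If the trunk halted without accepting the write, this chain of offers would extend to $S_i$, which would be full. So the write is accepted.

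For a read of $a$, let the stages advance while $I$ receives every unflagged letter offered to it. By Lemma 1, $I$ needs only local events between these receives, so the crown is unaffected. The next flagged letter is $a$, and it descends from $x$ or from a write already made. It is eventually offered: if the trunk halts with nothing offered to $I$, then all queues are empty and all paths are finished. At that point $I$ returns to $\chi(a)$ by local events and takes the required transition. □

The following lemma verifies (3) and (6) in our constructions. A *mode assignment* for a link $(G,H)$ gives each message a *type* $\mu\to\mu'$, and each state of $G$ and $H$ a *mode*, with modes in $\{0,1\}$. It must satisfy three conditions.

- Both initial states have mode $0$.
- A transition labeled by a message of type $\mu\to\mu'$ goes from mode $\mu$ to mode $\mu'$. All other transitions preserve the mode.
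- If $a$ has type $\mu\to\mu'$, every state of $G$ of mode $\mu$ leads to $\chi(a)$.

The types determine the modes. If $G$ is receptive, we may give every message the type $0\to0$.

**Lemma 7.** Assume (1) and (2). A link $(G,H)$ with a mode assignment satisfies (3) and (6). So does any other link $(G,H')$ such that every state of $G$ of mode $0$ leads to all companion states of that link.

*Proof.* For $(G,H)$, take the pairs of equal mode. The mode at the end of a path is determined by the starting mode and the messages of the link on the path. This gives invariance. By the third condition, $G$ can follow any path of $H$ without other receives. This gives simulation for both alphabets.

The messages of $(G,H')$ are received only in mode $0$, and they preserve that mode. For (6), take the pairs whose first component has mode $0$. A matching path of $G$ has no receive from $H$, so it stays in mode $0$. For (3), take all pairs. By (1), every state of $G$ has a path to a state of mode $0$, and a shortest such path contains no message from $H'$. □

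The last lemma shows that branches made only of one-place cells cannot lock $O$.

**Lemma 8.** If all branch nodes are parameterized and their templates are one-place cells, then every subprocess of the crown is receptive.

*Proof.* For a link $(G,H)$, say that a state $x$ of $G$ *follows* $H$ if the target of some receive $?a$ of this link leads to $x$. By (1), every state follows some successor. Let $y$ be the target of a send $!a$ in $H$. Then Lemma 1 applies to $(x,y)$: take a path of $H$ from its initial state through this send, and match its sends one at a time by Lemma 1.

First let $G$ be a predecessor of $I$. Fix a receive $b$ of $I$, and a next send $a$ to $G$ at $\chi(b)$. Every state of $I$ occurs in a reachable pair of $I\|G_2$. Following a path of $G_2$ to a send of $b$, Lemma 1 takes $I$ from that state to $\chi(b)$ without sends. So $a$ is a next send at every state of $I$, and every state of $G$ leads to $\chi(a)$.

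For any other message $a'$ of this link, take a reachable pair $(x,y)$ of $G\|I$ in which $y$ enables $!a'$. The pair $(\chi(a),y)$ is reachable too, so $\chi(a)$ leads to $\chi(a')$. Thus $G$ is receptive.

Next let $(G,H)$ be a link in which $H$ is a receptive one-place cell. By (1), each send of $H$ can be preceded by a receive and local events. Any unloaded state reaches that receive by local events. So every message is a next send at every unloaded state of $H$, and in particular at the target of any send. By Lemma 1, every state of $G$ that follows $H$ leads to all of the set $C_H$ of companion states of the link. By induction along each branch, all its cells are receptive.

Finally consider $O$. Each of its states leads to all of some $C_H$. Each state of $C_H$ follows $H$, and so leads to all of $C_H$. The initial state leads to some $x\in C_H$. For any other successor $H'$, Lemma 1 applies to $x$ and the initial state of $H'$, so $x$ leads into $C_{H'}$. Hence $O$ is receptive. □

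## References

[1] M. H. Zibaeenejad and J. G. Thistle, "Study of parameterized-chain networks," arXiv:1609.09555, 2016.

[2] M. H. Zibaeenejad, "Weak invariant simulation and analysis of parameterized networks," Ph.D. thesis, University of Waterloo, 2014.

[3] M. Moodi, "Analysis of parameterized-chain networks: The dependency graph and its full, consistent subgraphs," Master's thesis, University of Waterloo, 2016.

[4] I. Suzuki, "Proving properties of a ring of finite-state machines," *Information Processing Letters*, vol. 28, no. 4, 1988.

[5] D. Brand and P. Zafiropulo, "On communicating finite-state machines," *Journal of the ACM*, vol. 30, no. 2, 1983.

[6] P. A. Abdulla and B. Jonsson, "Verifying programs with unreliable channels," *Information and Computation*, vol. 127, no. 2, 1996.

[7] P. Chambart and Ph. Schnoebelen, "The ordinal recursive complexity of lossy channel systems," in *Proc. LICS*, 2008.

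[8] S. Schmitz and Ph. Schnoebelen, "Multiply-recursive upper bounds with Higman's Lemma," in *Proc. ICALP*, 2011; arXiv:1103.4399.

[9] P. Karandikar and S. Schmitz, "The parametric ordinal-recursive complexity of Post embedding problems," in *Proc. FoSSaCS*, 2013; arXiv:1211.5259.

[10] S. Schmitz, "Complexity hierarchies beyond Elementary," *ACM Transactions on Computation Theory*, vol. 8, no. 1, 2016; arXiv:1312.5686.

[11] P. Chambart and Ph. Schnoebelen, "Mixing lossy and perfect FIFO channels," in *Proc. CONCUR*, 2008.

[12] R. Delpy, A. Muscholl, and G. Sutre, "On parameterized verification over tree topologies," arXiv:2606.27172, 2026.
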